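# Understanding and Removing Ghost Signals in Biwhitened Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The edge signal-to-noise ratio (ESNR) aggregates a graph on $n$ nodes over $m$ classes, biwhitens the resulting count matrix, and treats singular values above the Marchenko–Pastur edge as signal. We ask how many signals biwhitening itself creates. For block models with average degree of order $d$ and $m\le n^{1-\delta}$, we locate every singular value of the biwhitened matrix, down to bounded degree. A nondegenerate model of rank $r$ shows $r,2r,3r,\dots$ signals as $d$ falls through $(n/m)^{1/2},(n/m)^{1/6},(n/m)^{1/10},\dots$. A bounded-degree Erdős–Rényi graph with a fixed number of classes shows one signal for each distinct class size. When the class sizes fill an interval, the count is asymptotic to $\log(n/m)$ times an explicit ratio of elliptic integrals. Stopping the Sinkhorn iteration after one sweep removes all these ghost signals. Conversely, a fixed column weighting of subexponential size preserves the rank only if it is essentially a function of the degree.

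## 1. Introduction

Dong and Kluger (2023) introduced ESNR to measure how much a graph reveals about a partition of its nodes. Their matrix $C\in\mathbb N^{m\times n}$ counts the neighbors of each node in each class. It is rescaled by biwhitening (Landa et al., 2022), and its singular values are compared with the Marchenko–Pastur (MP) edge $\sqrt n+\sqrt m$. The justification is that diagonal scaling standardizes the noise without changing the rank of the signal.

Their guarantee concerns directed graphs with $m$ proportional to $n$ and large entries in $C$. Their experiments have $m\ll n$, mostly with small degrees, and they argue that the threshold remains valid as $m/n\to0$. In this regime each column factor is estimated from the few edges in that same column. The resulting bias does not average out over columns, while the noise bulk narrows. We show that the bias has a rich spectrum of its own, which the MP threshold reports as signal.

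**Our contributions.**

- We give a deterministic equivalent for all singular values of the biwhitened matrix, with relative error $\sqrt{m/n}$ up to logarithms. It uses the scaling factors computed from the data, and it covers directed and undirected graphs, including those of bounded degree.
- We count the resulting ghost signals. Up to subpolynomial factors, biwhitening needs $d\ge\sqrt{n/m}$ to avoid them, and below this degree there is an infinite cascade of transitions.
- We prove that one Sinkhorn sweep creates no ghosts, and we characterize the fixed column weightings that preserve the rank.

## 2. Related works

**Biwhitening and random matrix scaling.** Landa et al. (2022) prove that biwhitening does not overestimate the rank of a Poisson matrix when $m/n$ has a positive limit and the entries have comparable means of order at least $(\log n)^{1+c}$. Dong and Kluger (2023) adapt this analysis to aggregated adjacency matrices. Both rely on the empirical scaling factors being close to those of the mean matrix (Landa, 2022). Duan et al. (2026) extend that comparison to matrices with many zeros under a growing-mass condition, and Landa et al. (2026) estimate the factors from the resolvent instead. We study the effect of the difference between the two scalings, which at bounded degree does not even tend to zero.

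**Bias from normalization.** Estimating one nuisance parameter per sample causes the incidental parameter problem of Neyman and Scott (1948). Townes et al. (2019) document false variability caused by normalizing single-cell counts. Removing or equalizing the diagonal bias of a Gram matrix is an established technique (Florescu and Perkins, 2016; Liu et al., 2018; Ke and Wang, 2024), and our one-sweep remedy belongs to that family. The ghosts come from an off-diagonal bias. To our knowledge, neither their count nor the characterization in Theorem 4.2 was known.

**Structured matrices.** The bias turns out to be a weighted controllability Gramian, so its rank follows Kalman's criterion (Kalman, 1963). Its eigenvalues at large degree behave like those of kernels in the flat limit (Barthelmé and Usevich, 2021). At bounded degree we use the known link between Cauchy matrices and Zolotarev numbers (Beckermann and Townsend, 2017).

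## 3. Ghost signals in biwhitening

### 3.1. Problem statement

Each node $u\in[n]$ has a label $\ell(u)\in[m]$, and class $i$ has $nw_i$ nodes. The adjacency matrix has Bernoulli entries with

$$\mathbb P(A_{uv}=1)=P_{uv}=\frac dn\,Q_{\ell(u)\ell(v)}.\tag{1}$$

In the directed case all entries are independent. In the undirected case $Q$ and $A$ are symmetric and the entries with $u\le v$ are independent. Loops are allowed. The Erdős–Rényi (ER) model is $Q=\mathbf 1\mathbf 1^T$.

Let $C_{ij}=\sum_{u:\ell(u)=i}A_{uj}$ and $B=\operatorname{diag}(w)Q$. If node $j$ has label $l$, its column $C_j$ has mean $\lambda_l=dBe_l$, with entries $\lambda_{il}$. Thus $\mathbb EC$ has rank $r=\operatorname{rank}Q$.

**Assumption 3.1.** Throughout, for fixed $\kappa\ge1$ and $\delta>0$,

$$\kappa^{-1}\le mw_i,\ Q_{il}\le\kappa,\qquad 2\le m\le n^{1-\delta},\qquad 1\le d\le\sqrt{mn}.$$

We put $\varepsilon=\sqrt{m/n}$ and $R=2\kappa^4$. Implied constants, and the small constant $c>0$, depend only on parameters declared fixed. The notation $\tilde O$ also hides a fixed power of $\log n$, and "w.h.p." means with probability tending to one.

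Zero columns cannot be scaled, so we delete them and let $n_+$ be the number that remain. One *Sinkhorn sweep* from a positive vector $\xi$ computes

$$y_j=\frac m{\langle\xi,C_j\rangle},\qquad \xi_i^+=\frac{n_+}{\sum_jC_{ij}y_j},\qquad C'(\xi)=\operatorname{diag}(\sqrt{\xi^+})\,C\operatorname{diag}(\sqrt y).\tag{2}$$

Biwhitening iterates (2) from $\xi=\mathbf 1$. The *biwhitened matrix* $C'$ is $C'(\xi)$ at a fixed point $\xi^+=\xi$. When a fixed point exists, $C'$ is unique and is the limit of the iteration (see Idel, 2016).

**Definition 3.2.** (Signal count) Fix a margin $\omega=\omega_n$ that grows faster than every power of $\log n$ and slower than every positive power of $n$. Let $N(M)$ be the number of singular values of $M$ above $\sqrt{n_+}+\omega\sqrt m$.

The MP threshold corresponds to $\omega=1$. The larger margin excludes ordinary fluctuations at the edge, and every singular value counted by $N$ also passes the MP threshold. Signals in excess of $r$ are called *ghosts*.

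### 3.2. The spectrum after biwhitening

The mechanism is visible in one column. Let $Z$ have independent Poisson coordinates with mean vector $\lambda$, and let $S=\langle\xi,Z\rangle$. For $i\ne i'$,

$$\mathbb E\frac{Z_iZ_{i'}}S=\lambda_i\lambda_{i'}\,\mathbb E\frac1{S+\xi_i+\xi_{i'}}.$$

The last factor is a mixture of Cauchy kernels, and it has full rank when the $\xi_i$ are distinct. Writing $1/s=\int_0^\infty e^{-ts}dt$ leads to the following definition.

**Definition 3.3.** For a positive vector $\xi$ with $\Xi=\operatorname{diag}(\xi)$, let $\phi_l(t)=\exp\{-\sum_i\lambda_{il}(1-e^{-t\xi_i})\}$ and

$$f(\xi)=m\sum_lw_l\int_0^\infty\phi_l(t)e^{-t\Xi}\lambda_l\,dt,\qquad
\Gamma(\xi)=m\sum_lw_l\int_0^\infty\phi_l(t)e^{-t\Xi}\lambda_l\lambda_l^Te^{-t\Xi}dt.$$

Let $h_1(\xi)\ge\dots\ge h_m(\xi)\ge0$ be the eigenvalues of $H=\operatorname{diag}(f)^{-1/2}\,\Gamma\operatorname{diag}(f)^{-1/2}$, with $h_k=0$ for $k>m$. A vector $x\in[1,R]^m$ with $\min_ix_i=1$ is *balanced* if $x_if_i(x)$ does not depend on $i$.

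**Theorem 3.4.** (Spectrum of the scaled matrix)

*(i) For any deterministic $\xi\in[1,R]^m$, w.h.p. $n_+=\Theta(n)$ and, simultaneously for all $k\le m$,*

$$\sigma_k(C'(\xi))^2=n_+\,(1+h_k(\xi))\,(1+\tilde O(\varepsilon)).\tag{3}$$

*(ii) If $x$ is balanced, then w.h.p. $C'$ exists and its singular values satisfy (3) with $h_k(x)$.*

*(iii) A balanced vector exists whenever $d\ge d_0$, where $d_0$ depends only on $\kappa$.*

All proofs are in the Appendix. The squared threshold in Definition 3.2 is $n_+(1+\Theta(\omega\varepsilon))$. Hence in cases (i) and (ii), w.h.p.

$$\#\{k:h_k\ge\omega^2\varepsilon\}\le N\le\#\{k:h_k\ge\omega^{1/2}\varepsilon\}.\tag{4}$$

### 3.3. Counting the ghosts

In this subsection $d\ge d_0$, $x$ is balanced, and $h_k=h_k(x)$. Define the Krylov matrices

$$K_k(\xi)=[B,\ \Xi B,\ \dots,\ \Xi^{k-1}B].$$

**Theorem 3.5.** (Fixed model) *Fix $m,w,Q,d$, and let $n\to\infty$ with all $nw_i$ integers. Then w.h.p. $N(C')=\operatorname{rank}K_m(x)$, and each of these signals exceeds the MP edge by $\Theta(\sqrt n)$. In the ER model this rank is the number of distinct class sizes.*

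Biwhitening therefore reports the true rank exactly when the column space of $B$ is invariant under $\operatorname{diag}(x)$. For an ER graph with distinct class sizes, all $m$ singular values pass the MP threshold.

ESNR averages $\bigl(1-(\sqrt{n_+}+\sqrt m)/\sigma_k\bigr)_+$ after subtracting the mean entry of $C'$. By interlacing, whichever rank-one matrix is subtracted, w.h.p.

$$\mathrm{ESNR}\ge\frac1m\sum_{k\ge2}\bigl(1-(1+h_k)^{-1/2}\bigr)-o(1).$$

This stays positive on an ER graph as soon as two classes differ in size.

We next let the degree grow. Let $x^\circ$ be the *oracle* row factors, which scale $\mathbb EC$ to constant row sums and constant column sums, normalized by $\min_ix_i^\circ=1$. Call a sequence of models *$k$-nondegenerate* if $kr\le m$ and $\sigma_{kr}(K_k(x^\circ))$ is bounded away from zero.

**Theorem 3.6.** (Cascade of thresholds) *For each fixed $j\ge0$ we have $h_{jr+1}=O(d^{1-2j})$. In particular, $N(C')\le r$ w.h.p. if $d\ge\sqrt{n/m}$.*

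*Now fix $k\ge1$, and suppose that the model is $k$-nondegenerate and $d\to\infty$. Then*

$$h_s=\Theta(d^{1-2j})\qquad\text{for } jr<s\le(j+1)r,\quad 0\le j<k.$$

*If moreover $d=(n/m)^{\alpha+o(1)}$ with $(4k-6)\alpha<1<(4k-2)\alpha$, then $N(C')=kr$ w.h.p.*

| Degree exponent $\alpha$ | $>\frac12$ | $(\frac16,\frac12)$ | $(\frac1{10},\frac16)$ | $(\frac1{14},\frac1{10})$ | $\cdots$ |
|---|---|---|---|---|---|
| Signals reported | $r$ | $2r$ | $3r$ | $4r$ | $\cdots$ |

The next proposition shows that nondegeneracy is typical, and gives the size of the first ghost.

**Proposition 3.7.**

*(a) The ER model is $k$-nondegenerate if the empirical distribution of the numbers $mw_i$ converges to a law with at least $k$ support points.*

*(b) Fix $m\ge kr$ and distinct $w_1,\dots,w_m$. For almost every $U\in(0,\infty)^{m\times r}$, the model $Q=UU^T$ is $k$-nondegenerate.*

*(c) In the ER model with fixed nonuniform $w$, as $d\to\infty$,*

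$$h_2\sim\chi^2/d,\qquad \chi^2=\sum_i\frac1{m^2w_i}-1.$$

Large entries alone do not prevent ghosts. Take a fixed $2$-nondegenerate pair $(w,Q)$ and $d=n^{1/4}$. Every entry of $C$ has polynomially large mean and $\sum_vP_{uv}^2\to0$, so the entrywise hypotheses of Dong and Kluger hold. Yet there are $r$ ghosts, each above the MP edge by $\Theta(n^{1/4})$.

At bounded degree with many classes, the count has a sharp constant. Let $\mathsf K(\theta)=\int_0^1[(1-t^2)(1-\theta^2t^2)]^{-1/2}dt$.

**Theorem 3.8.** (Logarithmic law) *Consider the ER model with $d\ge d_0$ fixed. Suppose that the numbers $mw_i$ span an interval of length at least $1/\kappa$, and that each subinterval $I$ with $|I|\ge(\log n)^{-4}$ contains at least $m|I|/\kappa$ of them. Put $\theta=1/\max_ix_i$. Then $\theta$ is bounded away from $0$ and $1$, and w.h.p.*

$$N(C')=(1+o(1))\,\frac{\mathsf K(\sqrt{1-\theta^2})}{4\pi\,\mathsf K(\theta)}\,\log\frac nm.$$

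## 4. Ghost removal via a single sweep

### 4.1. One-sweep biwhitening

The first sweep uses column factors $m/\deg(j)$ and then normalizes the rows. Its output $C'(\mathbf 1)$ has no ghosts at any degree allowed by Assumption 3.1.

**Theorem 4.1.** (One sweep preserves the rank) *Uniformly in $k$, $h_k(\mathbf 1)=\Theta(d\,\sigma_k(B)^2)$. Hence w.h.p. $N(C'(\mathbf 1))\le r$, with equality if $d\,\sigma_r(B)^2\ge\omega^3\varepsilon$.*

**Implications of our theory.** The oracle scaling of $\mathbb EC$ has squared singular values of order $nd\,\sigma_k(B)^2$. One sweep therefore keeps each true signal at its oracle strength, up to a constant factor.

When the classes are equal and $B$ is doubly stochastic, $\mathbf 1$ is already balanced. Both procedures then have

$$h_k=\sigma_k(B)^2\Bigl(\frac d{1-e^{-d}}-1\Bigr).$$

The block models simulated by Dong and Kluger are of this type, so aggregating them by label produces no ghosts.

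### 4.2. Which normalizations preserve the rank?

Suppose that a column $z$ receives a factor $y(z)$ by a fixed rule, and that the rows are then normalized as in (2). Consider a rank-one model whose columns are copies of a vector $Z$ of independent Poisson variables with mean $\lambda\in(0,\infty)^m$. The population Gram matrix is

$$M_y(\lambda)=D^{-1/2}\,\mathbb E[y(Z)ZZ^T]\,D^{-1/2},\qquad D=\operatorname{diag}\mathbb E[y(Z)Z].$$

Write $|z|=\sum_iz_i$ for the degree.

**Theorem 4.2.** (Rigidity) *Let $y:\mathbb N^m\to(0,\infty)$ satisfy $\log y(z)=o(|z|)$ as $|z|\to\infty$. The following are equivalent.*

1. *$M_y(\lambda)-I$ has rank at most one for all $\lambda$ in some nonempty open set.*
2. *$M_y(\lambda)-I$ has rank at most one for all $\lambda\in(0,\infty)^m$.*
3. *On $\{|z|\ge2\}$, $y(z)$ depends only on $|z|$.*

In particular, Euclidean normalization of the columns fails to preserve the rank, as does division by any unequally weighted total.

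## 5. Conclusions

For a long count matrix, biwhitening measures the dimension of a Krylov space generated by the signal. The degree determines how much of that space is visible above the noise. The first Sinkhorn sweep has the correct rank, and the ghosts come from iterating it.

**Limitations of the count.** Our lower bounds apply at the MP edge itself, but our upper bounds need the margin $\omega$. We do not describe fluctuations at the edge or the regime $m=\Theta(n)$. We delete zero columns, whereas the implementation of Dong and Kluger adds a tiny constant to all entries. For $d\ge2\kappa\log n$ there are w.h.p. no zero columns. The results are asymptotic, and we make no claim about the size of the effect on particular benchmarks.

**Limitations of the remedy.** One sweep need not equalize the column variances, so we do not claim that its noise bulk follows the MP law. Theorem 4.2 concerns rules chosen before seeing the data.

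## References

- S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*, 2021.
- B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 2017.
- A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.
- M. Dong and Y. Kluger. Towards understanding and reducing graph structural noise for GNNs. *ICML*, 2023.
- D. Duan, H. Lyu, and W. Powell. Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges. arXiv:2604.23461, 2026.
- H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.
- L. Florescu and W. Perkins. Spectral thresholds in the bipartite stochastic block model. *COLT*, 2016.
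- J. Franklin and J. Lorenz. On the scaling of multidimensional matrices. *Linear Algebra Appl.*, 1989.
- P. Hartman and L. Nirenberg. On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.*, 1959.
- M. Idel. A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps. arXiv:1609.06349, 2016.
- R. E. Kalman. Mathematical description of linear dynamical systems. *J. SIAM Control*, 1963.
- Z. T. Ke and M. Wang. Using SVD for topic modeling. *J. Amer. Statist. Assoc.*, 2024.
- T. C. Kwok, L. C. Lau, and A. Ramachandran. Spectral analysis of matrix scaling and operator scaling. arXiv:1904.03213, 2019.
- B. Landa. Scaling positive random matrices: concentration and asymptotic convergence. *Electron. Commun. Probab.*, 2022.
- B. Landa, F. Strino, F. Parisi, R. Li, and Y. Kluger. Blind noise equalization for large data matrices under general variance profiles. arXiv:2611.08784, 2026.
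- B. Landa, T. T. C. K. Zhang, and Y. Kluger. Biwhitening reveals the rank of a count matrix. *SIAM J. Math. Data Sci.*, 2022.
- L. T. Liu, E. Dobriban, and A. Singer. ePCA: high dimensional exponential family PCA. *Ann. Appl. Stat.*, 2018.
- J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.
- D. Paulin, L. Mackey, and J. A. Tropp. Efron–Stein inequalities for random matrices. *Ann. Probab.*, 2016.
- F. W. Townes, S. C. Hicks, M. J. Aryee, and R. A. Irizarry. Feature selection and dimension reduction for single-cell RNA-Seq based on a multinomial model. *Genome Biology*, 2019.

# Appendix

## A. Proofs of results in the main text

Assumption 3.1 gives $\lambda_{il}=\Theta(d/m)$ and $\|B\|=O(1)$. For $\xi\in[1,R]^m$, $a\in[1,2R]$ and fixed $s\ge0$, it follows that

$$e^{-\langle\xi,\lambda_l\rangle t}\le\phi_l(t)\le e^{-cd\min(t,1)},\qquad\int_0^\infty t^s\phi_l(t)e^{-at}dt=\Theta(d^{-s-1}).\tag{5}$$

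Hence $f_i=\Theta(1)$ and $\Gamma_{ii'}=\Theta(d/m)$.

We repeatedly use Ostrowski's theorem: if $M\succeq0$ and $D$ is positive diagonal, the $k$th eigenvalue of $DMD$ is that of $M$ times a number in $[\min D_{ii}^2,\max D_{ii}^2]$. In particular, $h_k$ is within constant factors of the $k$th eigenvalue of $\Gamma$. The quadratic form of $\Gamma$ is

$$v^T\Gamma v=d^2\sum_lmw_l\int_0^\infty\phi_l(t)\,(B^Te^{-t\Xi}v)_l^2\,dt.\tag{6}$$

For a balanced vector $x$ we write $X=\operatorname{diag}(x)$.

### A.1. Proof of Theorem 3.4

(i) Define, summing over nonzero columns,

$$F(\xi)=\varepsilon^2\sum_j\frac{C_j}{\langle\xi,C_j\rangle},\qquad G(\xi)=\varepsilon^2\sum_j\frac{C_jC_j^T}{\langle\xi,C_j\rangle},\qquad\Sigma=\operatorname{diag}(f)+\Gamma.\tag{7}$$

By (2), $\xi_i^+=n_+/(nF_i)$, and so

$$C'(\xi)C'(\xi)^T=n_+\operatorname{diag}(F)^{-1/2}\,G\operatorname{diag}(F)^{-1/2}.$$

Lemma B.2 gives $F_i=f_i(1+\tilde O(\varepsilon))$ and $(1-\eta)\Sigma\preceq G\preceq(1+\eta)\Sigma$ with $\eta=\tilde O(\varepsilon)$. Since $\operatorname{diag}(f)^{-1/2}\Sigma\operatorname{diag}(f)^{-1/2}=I+H$, Ostrowski's theorem yields (3). Also $n_+/n=m^{-1}\sum_i\xi_iF_i=\Theta(1)$.

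(ii) Lemma B.3 gives a fixed point $\hat x$ with $\hat x_i=x_i(1+\tilde O(\varepsilon))$. Then $C'=C'(\hat x)=D_1C'(x)D_2$, where $D_1,D_2$ are diagonal with entries $1+\tilde O(\varepsilon)$. Apply (i) to $x$.

(iii) By (5), for $a,a'\in[1,R]$ the ratio of $\int\phi_le^{-at}dt$ to $\int\phi_le^{-a't}dt$ is $1+O(1/d)$. It is therefore at most $2$ for $d\ge d_0(\kappa)$. Since $\lambda_{i'l}/\lambda_{il}\le\kappa^4$, the continuous map

$$\xi\mapsto\Bigl(\frac{\max_{i'}f_{i'}(\xi)}{f_i(\xi)}\Bigr)_{i\le m}$$

sends $[1,R]^m$ into itself. Brouwer's theorem gives a fixed point, which is balanced. □

### A.2. Proof of Theorem 3.5

By (6), $\Gamma v=0$ exactly when $B^Te^{-tX}v=0$ for all $t>0$. By analyticity and the Cayley–Hamilton theorem, this is equivalent to $K_m(x)^Tv=0$. Hence $\operatorname{rank}H=\operatorname{rank}K_m(x)$. The matrix $H$ does not depend on $n$, so (3) and (4) give the first assertions.

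In the ER model, $B=w\mathbf 1^T$ and all $\phi_l$ equal one function $\phi$. Balance says that

$$mw_i\,g(x_i)\ \text{ is independent of } i,\qquad g(y)=\int_0^\infty\phi(t/y)e^{-t}dt.\tag{8}$$

Since $\phi$ is strictly decreasing, $g$ is strictly increasing. Thus $x_i=x_{i'}$ exactly when $w_i=w_{i'}$. The weighted Vandermonde matrix $[w,Xw,\dots,X^{m-1}w]$ has rank equal to the number of distinct $x_i$. □

### A.3. Proof of Theorem 3.6

For a unit vector $v$ put $\psi(t)=B^Te^{-tX}v$. Each derivative of $\psi$ of fixed order is $O(1)$ on $[0,\infty)$, and $\|\psi(t)\|=O(e^{-t})$.

**Upper bound.** The conditions $B^TX^av=0$ for $0\le a<j$ define a subspace of codimension at most $jr$. On it, $\|\psi(t)\|=O(t^j)$. Splitting the integral in (6) at $t=1$ and using (5),

$$v^T\Gamma v=O\bigl(d^2(d^{-2j-1}+e^{-cd})\bigr)=O(d^{1-2j}).$$

The min–max principle gives $h_{jr+1}=O(d^{1-2j})$.

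**Comparison with the oracle.** Put $\beta_l=\langle x,\lambda_l\rangle=\Theta(d)$. The inequalities $0\le s-1+e^{-s}\le s^2/2$ give

$$0\le\phi_l(t)-e^{-\beta_lt}\le O(dt^2)\,\phi_l(t).$$

By (5), $\int\phi_le^{-tx_i}dt=(1+O(1/d))/\beta_l$. Consider the oracle sweep

$$\mathcal S(\xi)_i=\Bigl(\sum_l\frac{w_l\lambda_{il}}{\langle\xi,\lambda_l\rangle}\Bigr)^{-1}.$$

Since $x$ is balanced, $x$ and $\mathcal S(x)$ are at distance $O(1/d)$ in Hilbert's projective metric, $\max_{i,i'}\log\frac{\xi_i\xi'_{i'}}{\xi'_i\xi_{i'}}$.

The Sinkhorn sweep of a positive matrix contracts this metric by a factor less than one that depends only on a bound for the cross-ratios of its entries (Franklin and Lorenz, 1989). Here the cross-ratios are at most $\kappa^4$, and $\mathcal S$ fixes the ray of $x^\circ$. So $x$ and $x^\circ$ are at distance $O(1/d)$. Both have minimum one, hence

$$\|x-x^\circ\|_\infty=O(1/d).\tag{9}$$

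**Lower bound.** By (9) and nondegeneracy, $\sigma_{kr}(K_k(x))\ge c$ for large $d$. Write $B=B_0V^T$, where $V$ has $r$ orthonormal columns. Then $K_k(x)$ has the same nonzero singular values as the $m\times kr$ matrix $[B_0,XB_0,\dots,X^{k-1}B_0]$. Deleting columns cannot decrease its least singular value, so $\sigma_{(j+1)r}(K_{j+1}(x))\ge c$ for every $j<k$.

There is thus a subspace of dimension $(j+1)r$ whose unit vectors satisfy $\sum_{a\le j}\|B^TX^av\|^2\ge c$. For such $v$, let $p$ be the Taylor polynomial of $\psi$ of degree $j$. Equivalence of norms on polynomials of degree at most $j$, applied to each coordinate, gives

$$\int_0^{1/d}\|p(t)\|^2dt\ge c\sum_{a\le j}d^{-2a-1}\|B^TX^av\|^2\ge c\,d^{-2j-1}.$$

The remainder satisfies $\int_0^{1/d}\|\psi-p\|^2dt=O(d^{-2j-3})$, and $\phi_l\ge c$ on $[0,1/d]$. By (6), $v^T\Gamma v\ge c\,d^{1-2j}$ for large $d$. Therefore $h_{(j+1)r}\ge c\,d^{1-2j}$.

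**The count.** If $d\ge\sqrt{n/m}$, then $h_{r+1}=O(\varepsilon)$ and (4) gives $N(C')\le r$. In the stated range of $\alpha$, the quantity $h_{kr}=\Theta(d^{3-2k})$ exceeds $\varepsilon$ by a positive power of $n$, while $h_{kr+1}=O(d^{1-2k})=o(\varepsilon)$. Now (4) gives $N(C')=kr$. □

### A.4. Proof of Proposition 3.7

(a) Here $B_0=\sqrt m\,w$ and $x_i^\circ=b/(mw_i)$, where $b=\min_imw_i\in[1/\kappa,1]$. For a polynomial $p$ of degree less than $k$,

$$\|p(\operatorname{diag}x^\circ)B_0\|^2=\frac1m\sum_i(mw_i)^2\,p\bigl(b/(mw_i)\bigr)^2.$$

Along any subsequence on which $b$ converges, this quadratic form in the coefficients of $p$ converges. The limit is positive definite, because a nonzero $p$ cannot vanish at $k$ points.

(b) Normalize $x^\circ$ by its first coordinate, which does not affect the rank of $K_k$. It is real analytic in $U$ by the implicit function theorem, since in logarithmic coordinates the Jacobian of the scaling equations is the Laplacian of a connected graph. Diagonal matrices commute, so it suffices to find one $U$ for which

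$$[U,\ \operatorname{diag}(x^\circ)U,\ \dots,\ \operatorname{diag}(x^\circ)^{k-1}U]$$

has a nonzero minor of order $kr$.

Take the columns of $U$ to be $\mathbf 1$ and $\mathbf 1+\tau w^{-ak}$ for $1\le a<r$, with entrywise powers. Their span does not depend on $\tau>0$. As $\tau\to0$, $x^\circ$ tends to a multiple of $w^{-1}$. The vectors $w^{-s}$, $0\le s<kr$, are linearly independent, so the rank is $kr$ for small $\tau$.

(c) The matrix $H$ is unchanged when $x$ is multiplied by a scalar. By (9) we may therefore take $x_i\to1/(mw_i)$. Then $\phi(t/d)\to e^{-t}$, $f_i\to mw_i$ and $\operatorname{tr}H\sim d$. The principal minor of $H$ on $\{i,i'\}$ equals

$$\frac{m^2d^4w_i^2w_{i'}^2}{2f_if_{i'}}\iint\phi(s)\phi(t)\bigl(e^{-sx_i-tx_{i'}}-e^{-sx_{i'}-tx_i}\bigr)^2ds\,dt.$$

Rescale $s$ and $t$ by $1/d$. By (5), dominated convergence applies on $[0,1]^2$ and the rest of the integral is exponentially small. The minor is thus $w_iw_{i'}(x_i-x_{i'})^2+o(1)$, and the sum of these minors tends to $\chi^2$.

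That sum also equals $\sum_{s<s'}h_sh_{s'}$, which is $h_1h_2+O(d^{-2})$ by Theorem 3.6. Since $h_1\sim d$, the claim follows. □

### A.5. Proof of Theorem 3.8

**Reduction to a Cauchy matrix.** We have $e^{-d}\le\phi\le1$ and $de^{-d-Rt}\le-\phi'(t)\le dR$. So both $g$ and $g'$ in (8) are $\Theta(1)$ on $[1,R]$, and the numbers $x_i$ and $mw_i$ correspond under a bi-Lipschitz map.

Consequently $1/R\le\theta\le1-c$. Moreover, for $k=O(\log n)$, any subinterval of $E=[1,1/\theta]$ of length $\Omega(k^{-3})$ contains $\Omega(mk^{-3})$ of the $x_i$.

By (6) and the bounds on $\phi$, we have $h_k=\Theta(\mu_k)$, where $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of the positive semidefinite matrix

$$M_{ii'}=\frac1{m(x_i+x_{i'})}.$$

**Upper bound.** Let $Z_k$ be the infimum of $\max_E|\rho|/\min_{-E}|\rho|$ over rational functions $\rho$ whose numerator and denominator have degree at most $k$. Put

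$$q=\exp\bigl(-2\pi\mathsf K(\theta)/\mathsf K(\sqrt{1-\theta^2})\bigr).$$

Corollary 3.2 of Beckermann and Townsend (2017) gives $q^k/4\le Z_k\le4q^k$. Their Theorem 2.1 gives $\mu_{k+1}\le Z_k\mu_1$, because $XM+MX$ has rank one and $X$ is normal with spectrum in $E$. As $\mu_1\le1/2$, we obtain $\mu_k=O(q^k)$.

**Lower bound.** Let $k=O(\log n)$. For $T\subset[m]$ with $|T|=k-1$, set

$$b_T(y)=\prod_{s\in T}\frac{y-x_s}{y+x_s}.$$

Since $b_T(-y)=1/b_T(y)$, we have $\max_Eb_T^2\ge Z_{k-1}$.

Choose an interval $I\subset E$ of length $|E|/k$ that contains a maximizer. The denominator of $b_T$ varies on $I$ by a factor of at most $e^R$. Its numerator $p$ satisfies Markov's inequality $\max_I|p'|\le2k^2\max_I|p|/|I|$. So $|p|\ge\frac12\max_I|p|$ on a subinterval of length $|I|/(4k^2)$, and there $b_T^2\ge c\,q^k$. It follows that

$$\sum_i\frac{b_T(x_i)^2}{2mx_i}\ge c\,q^kk^{-3}\qquad\text{for every such }T.\tag{10}$$

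We now use the averaging argument of volume sampling (Deshpande et al., 2006). Let $s_k$ be the sum of the principal $k\times k$ minors of $M$, which is the $k$th elementary symmetric function of its eigenvalues. Cauchy's determinant formula gives, for $i\notin T$,

$$\det M_{T\cup\{i\}}=\det M_T\cdot\frac{b_T(x_i)^2}{2mx_i},$$

while $b_T(x_i)=0$ for $i\in T$. Summing over $T$ and $i$ and using (10) yields $ks_k\ge c\,q^kk^{-3}s_{k-1}$.

On the other hand, $s_k\le s_{k-1}\sum_{a\ge k}\mu_a$, because every set of $k$ indices has largest element at least $k$. Also $s_{k-1}>0$, since more than $k$ of the $x_i$ are distinct. Hence

$$c\,q^kk^{-4}\le\sum_{a\ge k}\mu_a\le k\mu_k+O(q^{2k}).$$

Thus $\mu_k\ge c\,q^kk^{-5}$ once $k$ exceeds a constant.

Since $\log\omega=o(\log n)$ and $\log(1/\varepsilon)=\Theta(\log n)$, both sides of (4) equal $(1+o(1))\log(1/\varepsilon)/\log(1/q)$. This is the stated formula. □

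### A.6. Proof of Theorem 4.1

For $\xi=\mathbf 1$ the matrix $e^{-t\Xi}$ is scalar, so

$$\Gamma=d^2B\operatorname{diag}\Bigl(mw_l\int_0^\infty\phi_l(t)e^{-2t}dt\Bigr)B^T.$$

The diagonal entries are $\Theta(1/d)$ by (5). Hence $h_k(\mathbf 1)=\Theta(d\,\sigma_k(B)^2)$, and (4) gives the count.

If $w$ is uniform and $B$ is doubly stochastic, then $\phi_l(t)=e^{-d(1-e^{-t})}$. Integration gives $f=(1-e^{-d})\mathbf 1$ and $\Gamma=(d-1+e^{-d})BB^T$, which proves the formula stated after the theorem. □

### A.7. Proof of Theorem 4.2

The series $\Phi(\lambda)=\sum_{|z|\ge2}y(z)\lambda^z/z!$ defines an entire function. Termwise differentiation gives

$$\mathbb E\bigl[y(Z)(ZZ^T-\operatorname{diag}Z)\bigr]=e^{-|\lambda|}\operatorname{diag}(\lambda)\,\nabla^2\Phi(\lambda)\operatorname{diag}(\lambda).$$

So $M_y(\lambda)-I$ has the same rank as $\nabla^2\Phi(\lambda)$. Under condition 3, $\Phi$ is a function of $\sum_i\lambda_i$, which gives condition 2. Condition 2 implies condition 1.

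Assume condition 1. The $2\times2$ minors of $\nabla^2\Phi$ are analytic, so they vanish on all of $\mathbb R^m$. By the Gauss equation, the graph of $\Phi$ is a complete hypersurface of $\mathbb R^{m+1}$ with zero sectional curvature. Hartman and Nirenberg (1959) proved that every such hypersurface is a cylinder over a plane curve, with $(m-1)$-dimensional rulings.

A graph has no vertical ruling. Hence $\Phi$ has constant directional derivatives along an $(m-1)$-dimensional subspace of $\mathbb R^m$. These derivatives are zero because $\nabla\Phi(0)=0$. Therefore $\Phi(\lambda)=g(\langle a,\lambda\rangle)$ for some vector $a$ and analytic function $g$. Comparing Taylor coefficients,

$$y(z)=g^{(|z|)}(0)\,a^z\qquad(|z|\ge2).$$

Positivity of $y$ forces the $a_i$ to be nonzero and of one sign. Finally, $(a_i/a_{i'})^k=y(ke_i)/y(ke_{i'})=e^{o(k)}$, so all $a_i$ are equal. This is condition 3. □

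## B. Concentration of the biwhitened matrix at bounded degree

Fix a deterministic $\xi\in[1,R]^m$ and use the notation (7). By (5), $\Sigma\succeq cI$ and $\|\Sigma\|=O(d)$. Assumption 3.1 gives $d/n\le\varepsilon$.

**Lemma B.1.** *We have $\mathbb EF_i=f_i(1+O(1/n))$, $\ \mathbb EG_{ii'}=\Gamma_{ii'}(1+O(1/n))$ for $i\ne i'$, and $\|\mathbb EG-\Sigma\|=O(d/n)$.*

*Proof.* Fix a node $j$ with label $l$. In both models, the variables $(A_{uj})_u$ are independent. Write $p_u=P_{uj}$, $\xi_u=\xi_{\ell(u)}$ and $a_u=1-e^{-t\xi_u}$. For a set $U$ of one or two nodes, with the convention $0/0=0$,

$$\mathbb E\frac{\prod_{u\in U}A_{uj}}{\langle\xi,C_j\rangle}=\prod_{u\in U}p_u\int_0^\infty e^{-t\sum_{u\in U}\xi_u}\prod_{v\notin U}(1-p_va_v)\,dt.$$

Compare the last product with $\phi_l(t)=\exp(-\sum_vp_va_v)$. The logarithm of their ratio is at most $1$ for large $n$, and it equals

$$\sum_{u\in U}p_ua_u+O\Bigl(\sum_vp_v^2a_v^2\Bigr)=O\Bigl(\frac dn(t+dt^2)\Bigr).$$

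By (5), replacing the product by $\phi_l$ changes the integral by $O(1/(nd))$, which is a relative error of $O(1/n)$. Summing over nodes proves the first two claims.

On the diagonal, $C_{ij}^2=C_{ij}+\sum_{u\ne u'}A_{uj}A_{u'j}$, where the sum has $nw_i(nw_i-1)$ terms. So $\mathbb EG_{ii}=\mathbb EF_i+\Gamma_{ii}(1+O(m/n))$. Every row of the symmetric matrix $\mathbb EG-\Sigma$ therefore has absolute sum $O(d/n)$. □

**Lemma B.2.** *W.h.p., $\|F-f\|_\infty=\tilde O(\varepsilon)$ and $\|\Sigma^{-1/2}G\Sigma^{-1/2}-I\|=\tilde O(\varepsilon)$.*

*Proof.* Put $S_j=\max(1,\langle\xi,C_j\rangle)$, which equals $\langle\xi,C_j\rangle$ for a nonzero column.

**The vector $F$.** We have $F_i=\varepsilon^2\sum_jT_j$, where $T_j=C_{ij}/S_j\in[0,1]$ and $\sum_j\mathbb ET_j=O(\varepsilon^{-2})$. Each independent edge affects at most two columns. In this situation the inequality of Finner (1992) states that $\mathbb E\prod_jg_j\le\prod_j(\mathbb Eg_j^2)^{1/2}$ for nonnegative functions $g_j$ of the columns $C_j$. Thus

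$$\mathbb E\exp\Bigl(\pm\varepsilon\sum_j(T_j-\mathbb ET_j)\Bigr)\le\exp\Bigl(2\varepsilon^2\sum_j\mathbb ET_j\Bigr)=O(1).$$

Markov's inequality, a union bound and Lemma B.1 give the first claim.

**A good event.** There is an event $\mathcal E$ of probability at least $1-e^{-(\log n)^3}$ on which, for all $i$ and $j$,

$$\|C_j\|_1=\tilde O(d),\quad \frac1{S_j}=\tilde O\Bigl(\frac1d\Bigr),\quad\|C_j-\mathbb EC_j\|^2=\tilde O(d),\quad\sum_{j'}(C_{ij'}-\mathbb EC_{ij'})=\tilde O\Bigl(\frac{\sqrt d}\varepsilon\Bigr).\tag{11}$$

The first and fourth bounds follow from Bernstein's inequality. The second is trivial for $d\le(\log n)^5$ and follows from Chernoff's bound otherwise. For the third, Bernstein's inequality gives $|C_{ij}-\mathbb EC_{ij}|=\tilde O(1+\sqrt{d/m})$. Sum the squares if $d\ge m$, and use $\|\cdot\|^2\le\|\cdot\|_\infty\|\cdot\|_1$ if $d<m$.

**The whitened columns.** For $t\le1/d$ we have $\|(I-e^{-t\Xi})\lambda_l\|=O(1)$. So for every vector $v$,

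$$\langle v,\lambda_l\rangle^2\le2\langle v,e^{-t\Xi}\lambda_l\rangle^2+O(\|v\|^2).$$

Average over $t\in[0,1/d]$, where $\phi_l\ge c$, and use $mw_l\ge1/\kappa$. This gives $\langle v,\lambda_l\rangle^2\le O(d)\,v^T\Sigma v$, that is, $\|\Sigma^{-1/2}\lambda_l\|^2=O(d)$. Define

$$z_j=\Sigma^{-1/2}C_j/\sqrt{S_j},\qquad g_i=\Sigma^{-1/2}e_i,\qquad Y=\Sigma^{-1/2}G\Sigma^{-1/2}=\varepsilon^2\sum_jz_jz_j^T.$$

Then $\|g_i\|=O(1)$, and $\|z_j\|=\tilde O(1)$ on $\mathcal E$. Lemma B.1 gives $\|\mathbb EY-I\|=O(\varepsilon)$.

**Changing one edge.** Suppose that $C_j$ changes by $\pm e_i$, so that $S_j,z_j$ become $S_j',z_j'$. Then $|S_j'-S_j|\le R$ and $S_j'\ge S_j/(1+R)$. The difference $\Delta=z_j'z_j'^T-z_jz_j^T$ equals

$$\Delta=\Bigl(\frac{S_j}{S_j'}-1\Bigr)z_jz_j^T\pm\frac{\sqrt{S_j}}{S_j'}(z_jg_i^T+g_iz_j^T)+\frac1{S_j'}g_ig_i^T.$$

Thus $\Delta=UTU^T$, where $U=[z_j,g_i]$ and $\|T\|=O(S_j^{-1/2})$. On $\mathcal E$,

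$$\Delta^2\preceq\|T\|^2\|U\|^2\,UU^T\preceq\tilde O(1/d)\,(z_jz_j^T+g_ig_i^T).\tag{12}$$

**Matrix Efron–Stein.** Let $Y^{(e)}$ be $Y$ with the independent edge $e$ resampled, and put

$$V=\tfrac12\sum_e\mathbb E[(Y-Y^{(e)})^2\mid A].$$

Theorem 4.2 of Paulin et al. (2016) states that for integers $p\ge1$, in Schatten norms,

$$\bigl(\mathbb E\|Y-\mathbb EY\|_{2p}^{2p}\bigr)^{1/p}\le2(2p-1)\bigl(\mathbb E\|V\|_p^p\bigr)^{1/p}.\tag{13}$$

Resampling changes $A_{uj}$ with conditional probability at most $A_{uj}+P_{uj}$. An edge affects at most two columns, and $(\Delta_1+\Delta_2)^2\preceq2\Delta_1^2+2\Delta_2^2$. By (11) and (12), on $\mathcal E$,

$$V\preceq\tilde O\Bigl(\frac{\varepsilon^4}d\Bigr)\sum_{i,j}(C_{ij}+\mathbb EC_{ij})(z_jz_j^T+g_ig_i^T)\preceq\tilde O(\varepsilon^2)\,(Y+\Sigma^{-1}).$$

The last step uses that the column sums are $\tilde O(d)$ and the row sums are $O(d\varepsilon^{-2})$. Off $\mathcal E$ we use the deterministic bound $\|V\|\le n^{O(1)}$.

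Take $p=\lceil\log n\rceil$ and $\zeta=(\mathbb E\|Y-\mathbb EY\|^{2p})^{1/(2p)}$. Then $m^{1/p}\le e$, and $\mathbb P(\mathcal E^c)^{1/p}$ is smaller than every fixed power of $1/n$. So (13) gives $\zeta^2\le\tilde O(\varepsilon^2)(1+\zeta)$, and hence $\zeta=\tilde O(\varepsilon)$. Markov's inequality completes the proof. □

The last step converts approximate balance into an exact scaling. The use of a spectral gap to control scaling factors is in the spirit of Kwok et al. (2019).

**Lemma B.3.** *If $x$ is balanced, then w.h.p. the sweep (2) has a fixed point $\hat x$ with $\|\log\hat x-\log x\|_\infty=\tilde O(\varepsilon)$.*

*Proof.* We work on $\mathcal E$ and on the event of Lemma B.2, both for $\xi=x$. Put $u_0=\log x$ and

$$p_{ij}(u)=\frac{e^{u_i}C_{ij}}{\langle e^u,C_j\rangle},\qquad\Psi_i(u)=\varepsilon^2\sum_jp_{ij}(u)=e^{u_i}F_i(e^u).$$

We must solve $\Psi(u)=(n_+/n)\mathbf 1$. The coordinates of $\Psi$ always have average $n_+/n$. By balance and Lemma B.2, the residual $b=(n_+/n)\mathbf 1-\Psi(u_0)$ therefore satisfies $b\perp\mathbf 1$ and $\|b\|_\infty=\tilde O(\varepsilon)$.

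**A spectral gap.** The Jacobian $J(u)$ of $\Psi$ is the graph Laplacian with edge weights $\varepsilon^2\sum_jp_{ij}p_{i'j}$. For $\|u-u_0\|_\infty\le1$, these weights are at least $e^{-4}x_ix_{i'}G_{ii'}/\max_jS_j$. The Laplacian with weights $x_ix_{i'}G_{ii'}$ is

$$\mathcal L=\operatorname{diag}(XGx)-XGX,\qquad\text{where } Gx=\varepsilon^2C\mathbf 1.$$

By Lemma B.1, $\mathbb E\mathcal L$ has all weights at least $cd/m$, so $\mathbb E\mathcal L\succeq cdI$ on $\mathbf 1^\perp$. By (11) and Lemmas B.1 and B.2, $\|\mathcal L-\mathbb E\mathcal L\|=\tilde O(\varepsilon d)=o(d)$. Since $\max_jS_j=\tilde O(d)$, we conclude that $J(u)\succeq\gamma I$ on $\mathbf 1^\perp$ throughout the cube $\|u-u_0\|_\infty\le1$, with $1/\gamma=\tilde O(1)$.

**Solving the equation.** The matrix $e^{-tJ(u)}$ is stochastic. The pseudoinverse of $J(u)$ therefore satisfies

$$\|J(u)^\dagger b\|_\infty\le\int_0^\infty\|e^{-tJ(u)}b\|_\infty dt\le\|b\|_\infty\int_0^\infty\min(1,\sqrt m\,e^{-\gamma t})\,dt=\tilde O(\varepsilon).$$

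The vector field $J(u)^\dagger b$ is smooth in the cube, because $J$ has constant rank there. The solution of $\dot u=J(u)^\dagger b$ started at $u_0$ moves at speed $\tilde O(\varepsilon)$, so it stays in the cube up to time one. Along it $\frac{d}{dt}\Psi(u)=b$. Hence $\Psi(u(1))=(n_+/n)\mathbf 1$, and $\hat x=e^{u(1)}$ is the required fixed point. □
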